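# Q-Learning with Permanent Spreading of Errors: Critical Discount Factors and ε-Greedy Control

Claude

*Autonomous unpublished manuscript*

A learning agent can save experience by passing each update on to similar states. Ribeiro and Hemerly proved convergence when this spreading fades with the learning rate. We ask when it may stay on for ever, in the version of their rule that spreads the temporal-difference error. To each symmetric positive definite spreading function we attach a number $\Lambda$ that depends neither on the task nor on the action policy. If the discount factor $\gamma$ satisfies $\gamma\Lambda<1$, learning converges in every finite task under the usual conditions on exploration and learning rates. If $\gamma\Lambda>1$, then for every $\varepsilon\in(0,1)$ there is a finite task, built from copies of the same spreading pattern and its parts, in which an $\varepsilon$-greedy agent oscillates for ever. This happens with high probability, for suitable initial tables and small learning rates. We compute the critical discount factor exactly for nearest-neighbour spreading on grids.

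## 1 Introduction

Reinforcement learning seeks an optimal action policy from experience alone. We consider a Markov Decision Process (MDP) with finitely many states $x$, finite action sets $A(x)$ and discount factor $0<\gamma<1$. A pair $z=(x,a)$ has cost $c(z)$ and transition probabilities $P(\cdot|z)$. For a table $Q$, put $V(x)=\min_aQ(x,a)$. The optimal table $Q^*$ is the fixed point of
$$(TQ)(z)=c(z)+\gamma\sum_{x'}P(x'|z)V(x').$$
In one step of Q-learning [18], the agent:

1. Tries a pair $z_t$ and sees a successor $x'_t$ drawn from $P(\cdot|z_t)$.
2. Computes the error $E_t=c(z_t)+\gamma V_t(x'_t)-Q_t(z_t)$.
3. Adds $\alpha_tE_t$ to $Q_t(z_t)$.

Ribeiro and Hemerly [15] let the same experience change every entry:
$$Q_{t+1}(z)=Q_t(z)+\alpha_t\sigma_t(z)\,[c(z_t)+\gamma V_t(x'_t)-Q_t(z)+K(z)].\tag{1}$$
The spreading function $\sigma_t$ expresses similarity to $z_t$. The term $K$, which vanishes at $z_t$, predicts the difference between the two action values, for instance as displacement times slope. Their convergence proof requires $\sigma_t(z)=O(\alpha_t)$ for $z\ne z_t$. In their robot experiment, spreading reaches four neighbouring cells and is switched off after a first phase. They point out that a decreasing spreading function makes convergence independent of the action policy.

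Which spreading functions keep this independence without decreasing? And does the ordinary $\varepsilon$-greedy policy tolerate more spreading than the worst policy does?

We answer both questions for the case in which the slope is read from the current table. Each spreading pattern has a critical discount factor, and this factor is the same for $\varepsilon$-greedy control as for arbitrary policies. Section 2 states the result, Sections 3 and 4 prove it, and Section 5 computes critical discount factors.

## 2 Making Spreading Permanent

The secant slope of the current table gives $K(z)=Q_t(z)-Q_t(z_t)$. With a fixed similarity $\sigma(z,z')$, rule (1) becomes
$$Q_{t+1}=Q_t+\alpha_tE_t\,\sigma_{z_t},\tag{2}$$
where $\sigma_z$ is column $z$ of $\sigma$. Throughout, a *spreading function* is a symmetric positive definite matrix with unit diagonal. For any positive visiting frequencies, $Q^*$ is then the only table at which the expected update vanishes. Spreading thus causes no bias, and only stability is at stake.

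A *backup* at $z$ with target $y$ and step $\alpha\in[0,1]$ is the map
$$e\mapsto e+\alpha\,(y-e(z))\,\sigma_z .$$
It is *full* if $\alpha=1$. Write $\|\cdot\|$ for the maximum norm. The *overshoot* of $\sigma$ is
$$\Lambda(\sigma)=\sup\{\|e\|:\ e\text{ is reached from }0\text{ by full backups with targets in }[-1,1]\}.$$

A spreading pattern is meant for tasks of any size. We therefore call a set $\mathcal S$ of spreading functions a *family* if it is closed under relabelling, principal submatrices and direct sums. One example is four-neighbour spreading on all finite subsets of $\mathbb Z^2$. Put $\Lambda(\mathcal S)=\sup_{\sigma\in\mathcal S}\Lambda(\sigma)$.

An *$\varepsilon$-greedy agent* follows a single trajectory. It takes a uniformly random action with probability $\varepsilon$, and otherwise an action that minimises $Q_t(x_t,\cdot)$, with ties broken in any way.

**Theorem 1**

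*(a) Suppose $\gamma\Lambda(\sigma)<1$. In any finite MDP, let $z_t$ and $\alpha_t\in[0,1]$ depend arbitrarily on the past. Assume that almost surely $\sum\alpha_t^2<\infty$ and $\sum\alpha_t1\{z_t=z\}=\infty$ for every $z$. Then (2) converges to $Q^*$ almost surely.*

*(b) Suppose $\gamma\Lambda(\mathcal S)>1$ for a family $\mathcal S$, and let $\varepsilon,p\in(0,1)$. There are a finite communicating MDP, a function $\sigma\in\mathcal S$, a nonempty open set of initial tables and a number $c_0>0$ with the following property. For all deterministic nonincreasing rates with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2\le c_0$, the tables of the $\varepsilon$-greedy agent stay bounded but do not converge, with probability at least $p$.*

We call $1/\Lambda(\mathcal S)$ the *critical discount factor*. Part (b) is a worst-case statement. Its MDP is large, its action sets vary with the state, and its transitions are unrelated to the similarity.

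## 3 Proof of Convergence

We first study backups with arbitrary bounded targets, and then absorb the sampling noise into the targets.

### 3.1 Relating Backups to Projections

Use the inner product $\langle e,f\rangle=e^\top\sigma^{-1}f$, with norm $|\cdot|_\sigma$. Each $\sigma_z$ is a unit vector, and $\langle\sigma_z,e\rangle=e(z)$. A full backup is therefore $e\mapsto\Pi_ze+y\sigma_z$, where $\Pi_z$ projects orthogonally onto $\sigma_z^\perp$. A *sweep* of an index set makes one full backup at each of its indices.

**Lemma 1**

*(a) $\Lambda(\sigma)$ is finite. Repeated sweeps with fixed targets converge geometrically, and the swept entries tend to their targets.*

*(b) Along any sequence of backups, $e_t=h_t+f_t$, where $\|f_t\|\le\Lambda\max_{k<t}|y_k|$ and $\|h_t\|\le C_\sigma\|e_0\|$. If every index receives infinite total step, then $h_t\to0$.*

*(c) The same two bounds hold for $\dot e=\sum_zd_z(t)(y_z(t)-e(z))\sigma_z$, for any bounded measurable rates $d_z\ge0$.*

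*Proof.* (a) Finiteness is a known fact about projections [2, 13], and we include a proof. Let $\mathcal E_I$ be the span of the $\sigma_z$ with $z\in I$. We claim that all products of projections using exactly the indices of $I$ have norm at most some $r_I<1$ on $\mathcal E_I$.

This is clear if $|I|=1$. Suppose it fails for a minimal $I$. Then there are unit vectors $e_n\to e$ in $\mathcal E_I$ and such products whose images of $e_n$ have norm tending to 1. We may assume that the same index $z$ is always the last to make its first appearance. The projections applied before it contract $\mathcal E_{I\setminus z}$ uniformly and fix its orthogonal complement. Hence $e\perp\mathcal E_{I\setminus z}$, and then $|\Pi_ze|_\sigma=1$. So $e\perp\mathcal E_I$, a contradiction.

The claim gives the statement about sweeps. Next let $c$ bound $|e|_\sigma$ over all sequences from 0 that use a proper subset of $I$. Cut a sequence on $I$ into shortest stretches that use all of $I$. Each stretch contracts by $r_I$ and translates by at most $c+1$. Thus $|e|_\sigma\le(c+1)/(1-r_I)+c$, and induction gives $\Lambda<\infty$.

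(b) Let $h$ start at $e_0$ with zero targets, and let $f$ start at 0 with the given targets. The closed convex hull of the vectors in the definition of $\Lambda$ is invariant under all backups with targets in $[-1,1]$. By scaling, this bounds $f$.

The linear part $B_t$ of a backup is self-adjoint with norm at most 1, which bounds $h$. For any signs $s_t$,
$$\sum_{t<n}\alpha_ts_th_t(z_t)=\Big\langle e_0,\ \sum_{t<n}\alpha_ts_tB_0\cdots B_{t-1}\sigma_{z_t}\Big\rangle .$$
The second vector is obtained from 0 by making the backups in reverse order with targets $s_t$. Hence $\sum\alpha_t|h_t(z_t)|\le\Lambda\|\sigma^{-1}e_0\|_1$. So $h_t$ converges, and its limit vanishes at every index with infinite total step.

(c) The velocity is a nonnegative combination of the displacements of full backups. The flow thus preserves the same convex hull, and with zero targets it does not increase $|\cdot|_\sigma$. ∎

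### 3.2 Convergence Proof

Put $e_t=Q_t-Q^*$ and $Y_t=1+\max_{k\le t}\|e_k\|$. Then $E_t=y_t+\xi_t-e_t(z_t)$, where $y_t=(TQ_t-TQ^*)(z_t)$ satisfies $|y_t|\le\gamma\|e_t\|$, and $\xi_t$ is a martingale difference bounded by a constant times $Y_t$.

The series $\sum\alpha_k\xi_k\sigma_{z_k}/Y_k$ converges almost surely. Fix $\theta>0$. Since $Y_t$ is nondecreasing, summation by parts shows that for all large $t_0$ the sums
$$m_t=\sum_{k=t_0}^{t-1}\alpha_k\xi_k\sigma_{z_k}$$
satisfy $\|m_t\|\le\theta Y_t$ for all $t\ge t_0$.

The vectors $e_t-m_t$ evolve by backups with targets $y_t-m_t(z_t)$. Lemma 1(b) gives
$$\|e_t\|\le\|h_t\|+\gamma\Lambda\max_{t_0\le k\le t}\|e_k\|+(\Lambda+1)\theta Y_t,\qquad h_t\to0 .$$
Taking $\gamma\Lambda+(\Lambda+1)\theta<1$ shows that $Y_t$ is bounded. Now let $t\to\infty$, then $t_0\to\infty$, then $\theta\to0$. We obtain $\limsup\|e_t\|\le\gamma\Lambda\limsup\|e_t\|$, which proves Theorem 1(a). ∎

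## 4 Proof of Non-Convergence

An adversary would exploit overshoot by choosing the order of updates. Two things stand in the way for an $\varepsilon$-greedy agent. It follows no schedule. Moreover, whenever it reads $V(x)$ it has moved to $x$, and it will probably update the entry just read.

We overcome the first obstacle with a state whose greedy action selects the next update. We overcome the second by distributing reads over many copies, and by storing a signal in an overestimated action, which the agent avoids.

### 4.1 Relating Runs to Fluid Paths

A *fluid path* of an MDP is a locally Lipschitz table $Q(t)$, with measurable rates $d(z)\ge0$ summing to 1, such that for almost all $t$
$$\dot Q=\sum_zd(z)\,(TQ-Q)(z)\,\sigma_z,\tag{3}$$
$$d(x):=\sum_ad(x,a)=\sum_zd(z)P(x|z),\tag{4}$$
$$d(x,a)\ge\frac{\varepsilon\,d(x)}{|A(x)|},\quad\text{with equality unless }a\text{ is greedy}.\tag{5}$$

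A *cycle* consists of a time $\tau$ and nonempty bounded open sets $O_0,O_1,O_2$ with disjoint closures, such that every path starting in $\overline{O_i}$ enters $O_{i+1}$ by time $\tau$. Such indices are taken modulo 3.

**Lemma 2** *Suppose the fluid paths have a cycle, $Q_0\in O_0$, and $p<1$. For rates as in Theorem 1(b) with $c_0$ small enough, the run is bounded and visits each $O_i$ infinitely often, with probability at least $p$.*

*Proof.* Let $\pi_t$ be the policy at step $t$. For each triple $(x,a,x')$, consider the martingale
$$\sum_t\alpha_t\big[1\{x_t=x,a_t=a,x_{t+1}=x'\}-1\{x_t=x\}\pi_t(a|x)P(x'|x,a)\big].$$
Given $\zeta>0$, Kolmogorov's inequality keeps all these martingales within $\zeta$ of 0 for ever, with probability at least $p$, if $c_0$ is small.

Let step $t$ last a time $\alpha_t$. We claim that on this event, for small $\zeta$ and $\alpha_0$, every visit to $O_i$ is followed by a visit to $O_{i+1}$ within time $\tau+1$.

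Otherwise take offending segments with $\zeta,\alpha_0\to0$. By Gronwall's inequality their interpolated tables are uniformly bounded and Lipschitz. A subsequence converges uniformly, together with the weighted counts of all triples. In the limit, the triple $(z,x')$ has rate $d(z)P(x'|z)$, which gives (3). Weighted entries to and exits from a state differ by at most $2\alpha_0$, which gives (4). An action that is not greedy in the limit is not greedy at nearby times in the approximating runs, which gives (5). The limit is thus a fluid path. It enters the open set $O_{i+1}$, a contradiction.

Boundedness follows from Gronwall's inequality between successive visits. ∎

### 4.2 Steering a Greedy Agent

A *network* is a part of an MDP with an exit state $o$, which every $\varepsilon$-greedy walk reaches in bounded expected time. Some states may have *quit* actions, which cost 1, lead to $o$ and take no part in spreading.

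Let $v$ be the vector of values $V(x)$ at some chosen *sensed* states. Let $\lambda_x(v)\ge0$ be bounded continuous *launch rates*. An *ideal path* has $V(o)=0$ and all quit values equal to 1. It satisfies (3) and (5) on the network, with unnormalised rates given by
$$d(x)=\lambda_x(v)+\sum_zd(z)P(x|z).$$

**Lemma 3** *If the ideal paths have a cycle, the network extends, with no further spreading, to a communicating MDP whose fluid paths have a cycle.*

*Proof.* Suppose the inflow to each network state is at most $1+(\sup\lambda+1)/(1-\varepsilon)$, that $|V(o)|\le1$, and that quit values lie in $[0,2]$. Then all network rates are bounded. On paths from the $\overline{O_i}$, up to time $\tau$, network values are bounded by some $B\ge2$, and $v$ has a fixed Lipschitz constant.

Fix $\delta\in(0,1)$ and a Euclidean $\delta$-net $p_1,\dots,p_N$ of the cube $\{\|v\|\le B\}$. Add the following states.

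- Each network state $x$ gets a *waiting room*. Its only action is free, leads to $x$ with probability $\kappa$, and otherwise stays in the room.
- There is a *hub* $h$, and $o$ becomes its waiting room. The hub has at least $N/\delta$ quit actions and $N$ *steering* actions.

Steering action $k$ costs $\beta|p_k|^2/2$. It leads to the $j$-th sensed state with probability $\beta(B-p_{kj})/\gamma$, to the room of $x$ with probability $(\lambda_x(p_k)+\delta)/((1-\varepsilon)\Omega)$, and otherwise to $o$. We take $\Omega$ large, then $\beta$ small, then $\kappa$ small.

This MDP is communicating, so (4) and (5) bound all fluid rates away from 0. By a bi-Lipschitz change of time we may assume $d(h)=\Omega$. The direct flow from the hub to each sensed state is at most $2B\beta\Omega/\gamma\le\delta$, so the assumed bound on inflows holds.

Apart from the contribution of the rooms, the target of $(h,k)$ is $\beta f_k(v)$, where
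$$f_k(v)=\tfrac12|p_k|^2+\sum_j(B-p_{kj})v_j=\tfrac12|p_k-v|^2+(\text{terms independent of }k).$$
Consider the conditions
$$|Q|\le\tfrac12\beta\delta^2\ \text{in rooms},\qquad|Q-1|\le\delta\ \text{at quits},\qquad|Q(h,k)-\beta f_k(v)|\le\beta\delta^2.\tag{6}$$
They persist up to time $\tau$ and become strict at once. For the first two, the targets lie strictly inside the stated intervals when $\kappa$ is small. In the third, the difference relaxes at rate at least $\varepsilon\Omega/|A(h)|$ towards a number of size at most $\beta\delta^2/2$, while $\beta f_k(v)$ moves at speed $O(\beta)$. A large $\Omega$, independent of $\beta$, therefore suffices.

Under (6), every greedy action at the hub is a steering action with $|p_k-v|^2\le5\delta^2$. The greedy actions have total share $1-\varepsilon+O(\delta)$, and the other steering actions have share at most $\delta$. So the inflow to $x$ tends to $\lambda_x(v)$ uniformly as $\delta\to0$.

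As in Lemma 2, any sequence of such paths with $\delta\to0$ has a subsequence whose network part converges to an ideal path. For small $\delta$, every fluid path that starts in $\overline{O_i}$ and satisfies (6) must then enter $O_{i+1}$ by time $\tau$. The sets $O_i$, together with the strict form of (6), give the required cycle. ∎

### 4.3 An Amplifier

Choose $S\in\mathcal S$ with $\gamma\Lambda(S)>1$. Some sequence of full backups from 0 brings an entry $e(x^*)$ above $1/\gamma$. This final value is affine in the targets and in the starting vector. We may therefore assume that the targets are $\pm1$ and that the start is one of the constant vectors $\pm\mathbf1$. Call the final value $\Lambda'$, so that $\gamma\Lambda'>1$.

Since $S\ne I$, it has an off-diagonal entry $s$ with $0<|s|<1$. The *amplifier* has zero costs, reads the value of an external *input* state, and has $J$ layers.

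- Layer 1 has $n$ couples of one-action states $x_k,x'_k$, with spreading $s$ inside each couple. The state $x_k$ leads to the input, and $x'_k$ leads to $o$.
- Layer 2 is a single state with $n$ actions, the $k$-th leading to $x_k$. This state is the output of its layer.
- Each later layer is a block of one-action states with spreading $S$ and output $x^*$. All its states lead to the output of the preceding layer.

With input value 1, the equilibrium table $Q^{\rm rest}$ equals $\gamma^j$ on layer $j$, except that it is 0 at the $x'_k$. Put $b=\gamma^{J+1}$. To *update* a state means to back up all its actions fully, with their Bellman targets.

**Lemma 4** *For suitable $J$ and $n$, with input value $b$, a finite sequence of updates takes $Q^{\rm rest}$ to a table $Q^{\rm end}$ at whose top output $U:=\gamma V>5$.*

*Proof.* Updating $x_k$ lowers its value from $\gamma$ to $\gamma b$. Updating $x'_k$ then raises it to $\gamma b+\gamma s^2(1-b)\le\gamma$. Using one couple after another, we can switch the output of layer 2 back and forth $n$ times between two levels $\mu_2\pm r_2$, where $\mu_2\ge0$ and $r_2\ge\gamma^2s^2(1-\gamma)/2$.

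Suppose the output of layer $j$ can be set to either of $\mu_j\pm r_j$, any prescribed number of times and to any prescribed accuracy, when $n$ is large. Sweeps bring layer $j+1$ close to either constant vector $\gamma(\mu_j\pm r_j)\mathbf1$. Then play the sequence defining $\Lambda'$, or its negative, setting layer $j$ as required before each backup. The output of layer $j+1$ comes as close as we wish to either of $\gamma\mu_j\pm\gamma\Lambda'r_j$.

So layer $j+1$ has the same property, with $\mu_{j+1}\ge0$ and $r_{j+1}=\gamma\Lambda'r_j$. Choose $J$ with $\gamma r_J\ge6$, and then choose $n$. ∎

A *module* is an amplifier in which layer $j$ is replicated $R^{J+1-j}$ times. Every transition into a layer goes to a uniformly random copy. Distances from $Q^{\rm rest}$ and $Q^{\rm end}$ are maxima over all copies. Applying Lemma 1(c) layer by layer gives, for arbitrary rates,
$$\|Q(t)-Q^{\rm rest}\|\le C\big(\|Q(0)-Q^{\rm rest}\|+\sup|V(\text{input})-1|\big),\tag{7}$$
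with $C$ independent of $R$.

Call the time integral of a rate an *amount*. A *pulse* at $x$ launches amount $H$ at every copy of $x$. Each action of each copy receives at least $\varepsilon H/n$. A walk visits each layer at most once, so each state in a lower layer receives at most $H/R$. Likewise, an amount $a$ entering at the top gives each state at most $a/R$.

Errors are bounded by (7). Hence, as $H\to\infty$ and $H/R\to0$, a pulse performs the update of all copies of $x$, up to $o(1)$ and a constant times the fluctuation of the input. Updates are Lipschitz in the maximum norm, uniformly in $R$. The same therefore holds for any fixed sequence of pulses.

### 4.4 Closing the Loop

The network has three modules $M_i$, three *latch* states $L_i$ and three *clock* states. The input of $M_i$ is $L_i$.

The latch $L_i$ has $D$ quit actions and one free action, *go*, which leads to a random copy of the top output of $M_{i+1}$. Let $q_i$ be the value of go, so that $V(L_i)=\min(q_i,1)$. The latch is *charged* if $q_i>1$. A charged latch has value 1 and lets through only the fraction $\varepsilon/(D+1)$ of its visitors. Every loop of the network contains a latch, so walks reach $o$ in bounded expected time.

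Clock $i$ has one free action, leading to $L_i$. Write its value as $\gamma(b+(1-b)u_i)$. The target of $u_i$ is 1 when $L_i$ is charged, and 0 when $q_i=b$. The clocks and the latches are the sensed states.

**Launch rates.** Let $[u<a]$ be a continuous function with values in $[0,1]$ that equals the indicator of $u<a$ whenever $|u-a|\ge0.01$. Define $[u>a]$ likewise. Clock $i$ is launched at rate
$$[u_{i+1}<\tfrac14]+[u_{i+1}>\tfrac34]\,[u_{i-1}<\tfrac12].$$
All other launches belong to one of three programmes. *Programme $i$* does the following, in order.

1. It sweeps the layers of $M_{i+1}$ by pulses, from the bottom up, a fixed large number of times each.
2. It launches amount $H(D+1)/\varepsilon$ at $L_i$, with the rate multiplied by $\chi(V(L_i))$. Here $\chi$ is continuous with values in $[0,1]$, equals 1 at 1, and vanishes on $(-\infty,(1+b)/2]$. It then launches a further amount $H$ at $L_i$.
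3. It applies the sequence of Lemma 4 to $M_i$ by pulses.
4. It launches amount $H(D+1)/\varepsilon$ at $L_{i-1}$.

To express this as feedback, assign successive disjoint subintervals of $[0.6,0.7]$ to the successive pulses and launches. Each has rate $[u_{i-1}<\frac14]\,\psi(u_{i+1})$. Here $\psi\ge0$ is continuous, is supported in the assigned subinterval, and has $\int\psi(u)\,du/(1-u)$ equal to the prescribed amount.

**The cycle.** Define $O_i$ by the following conditions.

| Index | Clock | Latch | Module |
|---|---|---|---|
| $i-1$ | $-0.01<u<0.2$ | $-1<q<1$ | distance $<1$ from $Q^{\rm end}$ |
| $i$ | $0.8<u<1$ | $2<q<U+3$ | distance $<\eta$ from $Q^{\rm rest}$ |
| $i+1$ | $0.52<u<0.55$ | $3<q<U+2$ | distance $<2$ from $Q^{\rm end}$ |

Choose $\eta\le(1-b)/100$ so that errors of $2\eta$ in the starting table and the input change the result of Lemma 4 by at most $1/4$. Then take the number of sweeps, $H$, $R$ and $D$ large, in this order.

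Consider an ideal path from $\overline{O_i}$. Call the amount that passes through the go action of $L_{i+1}$ the *leak*. We follow the path while $L_{i+1}$ is charged and the leak is at most $D^{-1/2}$, and check at the end that neither condition fails. The leak changes all entries by $o(1)$ as $D\to\infty$.

At first only clock $i+1$ moves, with $\dot u_{i+1}=1-u_{i+1}$. So programme $i$ runs to completion, with the following effects.

*Step 1* brings $M_{i+1}$ within $\eta/(2C)$ of $Q^{\rm rest}$, by Lemma 1. By (7) it then stays within $\eta/2$, whatever flows through it. From now on the target of $q_i$ is within $\eta/2$ of $b$.

*Step 2* discharges $L_i$. Above $(1+b)/2$, the value $q_i$ falls by at least $(1-b)/4$ per unit amount through go. The first launch thus sends at most $4(U+4)/(1-b)$ through go, and we take $H$ larger than this. If $q_i$ stayed at least 1, that launch would send at least $H$. So $q_i$ drops below 1 and go becomes greedy. The second launch sends at least $(1-\varepsilon)H$ through go. This brings $q_i$ within $\eta$ of $b$, where it stays.

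*Step 3* brings $M_i$ within $1/3$ of $Q^{\rm end}$.

*Step 4* charges $L_{i-1}$. As long as its go action has received at most $H+2$, the module $M_i$ stays within $1/2$ of $Q^{\rm end}$, and the target of $q_{i-1}$ is within $1/2$ of $U$. Less than one unit of amount raises $q_{i-1}$ above 1. After that, go receives the fraction $\varepsilon/(D+1)$ of arrivals. Its total amount thus lies between $H$ and $H+2$, and $q_{i-1}$ ends within 1 of $U$. Later arrivals are bounded independently of $D$, so they change $q_{i-1}$ and $M_i$ by $O(1/D)$.

Next, $u_{i+1}$ passes $3/4$, and $u_i$ falls towards a target in $[-0.01,0.01]$. It needs time at least $\ln3$ to reach $0.26$, and by then $u_{i+1}>0.9$. Only then does $u_{i-1}$ begin to rise. It needs time at least $\ln(0.8/0.51)$ to reach $0.49$, and meanwhile $u_i$ falls below $0.17$. Finally $u_{i-1}$ enters $(0.52,0.55)$. All this takes less than 4 units of time, and neither of the other programmes runs.

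It remains to bound the leak. Only two launches grow with $D$, and we have bounded what they send through go. The total amount reaching $L_{i+1}$ is therefore bounded independently of $D$. So the leak is $O(1/D)$, and $q_{i+1}$ and $M_{i-1}$ change by $O(1/D)$. Both provisional conditions hold throughout, and the path has entered $O_{i+1}$.

The ideal paths thus have a cycle. The spreading function is a direct sum of principal submatrices of $S$, so it belongs to $\mathcal S$. Lemmas 3 and 2 complete the proof of Theorem 1(b). ∎

## 5 Limits on Embedded Similarity

Every spreading function satisfies
$$\Lambda(\sigma)\ge\frac{2\sum_j|(\sigma^{-1})_{zj}|}{(\sigma^{-1})_{zz}}-1\qquad\text{for all }z.\tag{8}$$
To see this, sweep all indices with targets $\operatorname{sign}(\sigma^{-1})_{zj}$. Then sweep all indices except $z$ with the opposite targets. The second stage leaves $(\sigma^{-1}e)(z)$ unchanged, and solving for the limit of $e(z)$ gives (8). In particular, every family containing a function $\sigma\ne I$ has critical discount factor below 1.

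### 5.1 Spreading on a Grid

Let the states form a finite subset of $\mathbb Z^\nu$. Spread each error with weight $s>0$ to the same action at the nearest neighbours, and assume $\rho=2\nu s<1$. Let $\mathbf A$ be the adjacency matrix of $\mathbb Z^\nu$, and put $G=\sum_{k\ge0}(s\mathbf A)^k$ and $g=G(0,0)$.

**Theorem 2** *This family has overshoot $2/((1-\rho)g)-1$, and no member attains it. Hence the conclusion of Theorem 1(a) holds for every member if*
$$\gamma\le\frac{(1-\rho)g}{2-(1-\rho)g},\tag{9}$$
*and that of Theorem 1(b) holds otherwise.*

*Proof.* Different actions form separate blocks, so consider one action on a finite set $F$. Put $W=1/(1-\rho)$. The lattice is bipartite, so the entries of $(I+s\mathbf A_F)^{-1}$ have the same absolute values as those of $\sum_k(s\mathbf A_F)^k$. These increase to $G$ as $F$ exhausts the lattice. The rows of $G$ sum to $W$, so (8) gives the lower bound $2W/g-1$.

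For the upper bound, let $w$ be $\sigma^{-1}e$ with its sign reversed at odd sites, extended by 0 outside $F$. A full backup at $x$ sets $w_x=y+s\sum_{j\sim x}w_j$, with $|y|\le1$. By induction, $|w_x|$ is at most the corresponding row sum of $\sum_k(s\mathbf A_F)^k$. Since $F$ is finite, these sums are bounded by some $W_F<W$.

We claim that, for all sites $x,x'$,
$$|w_x-w_{x'}|\le2W\,\big(1-G(x,x')/g\big).\tag{10}$$
This holds initially, because $G(x,x')/g$ is a hitting probability of a killed random walk. After a backup at $x\ne x'$,
$$w_x-w_{x'}=y-(1-\rho)w_{x'}+s\sum_{j\sim x}(w_j-w_{x'}).$$
Since $s\sum_{j\sim x}G(j,x')=G(x,x')$, the absolute value is at most $2+2W(\rho-G(x,x')/g)$. This equals the right side of (10). As $G$ is symmetric, the claim follows.

Finally, $s\sum_{j\sim x}G(j,x)=g-1$, so
$$|e(x)|=\Big|(1-\rho)w_x+s\sum_{j\sim x}(w_x-w_j)\Big|\le\frac{W_F}W+\frac{2W}g-2<\frac{2W}g-1.\qquad∎$$

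For the four-cell neighbourhood used in [15], $g$ is a complete elliptic integral:
$$g=\sum_{k\ge0}\binom{2k}k^2s^{2k}=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-16s^2\sin^2\theta}} .$$

| Weight $s$ | 0.01 | 0.05 | 0.1 | 0.2 |
|---|---|---|---|---|
| Critical discount factor | 0.924 | 0.678 | 0.456 | 0.146 |

At $\gamma=0.9$, the largest permanent weight that is safe in every task is about $0.0133$. This concerns rule (2). The robot of [15] used $K=0$, and only temporarily.

### 5.2 Other Spreading Functions

**Theorem 3**

*(a) Let $0<\rho<1$, and consider all nonnegative spreading functions with off-diagonal row sums at most $\rho$. The conclusion of Theorem 1(a) holds for all of them if $\rho\le(1-\gamma)/(1+\gamma)$, and that of Theorem 1(b) holds otherwise.*

*(b) Let $\varphi$ be continuous, compactly supported and strictly positive definite on $\mathbb R^\nu$, with $\varphi(0)=1$. The family of matrices $\varphi(x-x')$ on finite sets of points has infinite overshoot. Theorem 1(b) thus applies to it at every discount factor.*

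*Proof.* (a) Write $\sigma=I+N$, $w=\sigma^{-1}e$ and $W=1/(1-\rho)$. A full backup sets $w_x=y-(Nw)_x$, so $\|w\|\le W$.

Suppose $N_{xj}>0$. If $x$ was backed up more recently than $j$, then $w_x\le W-N_{xj}(W+w_j)$, and symmetrically in the other order. In all cases $\min(w_x,w_j)\le(1-N_{xj})W$. It follows that $e(x)\le(1+\rho-N_{xj}^2)W$, and the same holds for $-e(x)$. At an index with no spreading, $|e(x)|\le1$. Hence every member has $\Lambda<(1+\rho)/(1-\rho)$.

Conversely, apply Theorem 2 with $s=\rho/(2\nu)$. Simple random walk is at the origin with probability at most $1/(2\nu)$ at each positive time. So $g\to1$ as $\nu\to\infty$, and the overshoot tends to $(1+\rho)/(1-\rho)$.

(b) Suppose the overshoot $\Lambda$ is finite. Take a sequence of backups on a finite set $F$ that reaches $e(x)>\Lambda-1$, and add a point $x'$ near $x$. Start from 0 and sweep $\{x,x'\}$ until $e(x')-e(x)>3/2$. Then sweep $F$ with zero targets and replay the sequence.

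All entries remain bounded by $\Lambda$. A number of backups independent of $x'$ therefore suffices to obtain $e(x)>\Lambda-1$ again. Each of them changes $e(x')-e(x)$ by at most $(\Lambda+1)\max_{j\in F}|\varphi(x'-j)-\varphi(x-j)|$. For $x'$ close enough to $x$ we end with $e(x')>\Lambda$, a contradiction. ∎

## 6 Related Literature

Convergence with vanishing spreading is studied in [15, 16]. Rule (2) is also Q-learning with linear features that span all tables and have Gram matrix $\sigma$. Linear features can cause off-policy divergence [3], and sufficient conditions for convergence under fixed sampling appear in [10, 12].

The closest condition is that of Achiam, Knight and Abbeel [1]. They require $(1+\gamma)\sum_{j\ne z}|\sigma(z,j)|d(j)\le(1-\gamma)d(z)$ for the sampling distribution $d$. For uniform $d$ this is the inequality of Theorem 3(a), but for every $\sigma\ne I$ it fails when $d$ is uneven enough. Sufficiency of $\rho<(1-\gamma)/(1+\gamma)$ for all policies can also be derived from Tsitsiklis [17] in the coordinates $\sigma^{-1}Q$. Theorem 1 replaces such conditions by the exact threshold for each pattern.

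For policies that depend on the table, Meyn [14] proved boundedness under a smoothed form of $\varepsilon$-greedy control. Mehta and Meyn [11] found two equilibria with features whose span contains $Q^*$. Gopalan and Thoppe [8] used differential inclusions to explain policy oscillation under $\varepsilon$-greedy control. In Theorem 1(b) every table is representable and the equilibrium is unique, yet the values oscillate as soon as the policy-independent threshold is crossed.

Several ideas in the proofs have earlier sources. Gordon [9] linked divergence to approximators that exaggerate their targets. Sufficient conditions that prove necessary in the worst case are familiar from chaotic relaxation [5] and robust control [7]. Section 3.2 rescales the noise in the manner of [17], and Lemma 2 follows the differential inclusion method [4]. The invariant (10) was suggested by the potential functions for adversarially scheduled random walks in [6].

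## 7 Summary

A symmetric positive definite spreading of errors can be kept for ever, in every finite task and under every sufficiently exploring policy, when the discount factor is below the reciprocal of its overshoot. Above that value, $\varepsilon$-greedy control can already fail in a suitably built task. For nearest-neighbour grids and for bounded row sums we found the threshold in closed form and proved convergence at equality. For a general family, the case in which some member has $\gamma\Lambda(\sigma)=1$ exactly remains open.
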